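# Filtered k-Representative Queries with Almost-Linear Preprocessing: A Constant Ratio for Three Attributes but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A search over social data often carries a filter, such as a period and a map region, and asks for $k$ representative elements among those that pass it. We study when an index on $n$ elements can answer such queries without scanning the matches. Representativeness is a fixed monotone submodular function given by a value oracle, and $k=n^{o(1)}$ is known when the index is built.

The answer changes between three and four attributes. For one-sided conditions on at most three attributes, we build in expected time $n^{1+o(1)}$ an index that returns a $(\frac12-\varepsilon)$-approximation in time $k\log^{O(1)}n$. This ratio is optimal for two and three attributes. Two-sided conditions lose a further factor of at most $\sqrt8$. With four attributes, an index built with $n^{1+o(1)}$ evaluations cannot guarantee a constant ratio independent of $k$, even with $n^{0.99}$ evaluations per query.

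We also consider elements that carry $D$-dimensional boxes and match the query points inside them. For every fixed $D$, with $n\log^{O(1)}n$ evaluations for building and at most $n^{0.99}$ per query, the optimal worst-case ratio is $(\log n)^{-(D-1)/2\pm o(1)}$.

## 1 Introduction

Social platforms store far more content than anyone can read. A user who asks what happened in one city last weekend may match a million posts and want to see ten. The ten individually best posts tend to repeat each other, so result sets are usually scored by a monotone submodular function, which discounts overlap.

Wang, Li and Tan [1] argue that such *$k$-representative queries* should be served from an index. They observe that filtering the data and running a summarization algorithm for every query is too slow. Their algorithms use ranked lists to obtain ratios $\frac12-\varepsilon$ and $1-\frac1e-\varepsilon$, and they skip most elements in experiments. In the worst case, however, they still evaluate every active element. This leaves a basic question: *when can an index provably replace filtering followed by summarization?*

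For additive scores, range trees do this for any fixed number of attributes. They split the matches into a few precomputed parts, whose top-$k$ lists merge without loss. Submodular summaries do not merge in this way. The known guarantee for combining $m$ separately computed summaries loses a factor of about $\sqrt{\min\{m,k\}}$ [9], and $m$ grows with $n$. Yet an index need not summarize its parts separately, since it sees all the data in advance.

We show that this freedom removes the growing loss for three attributes and cannot remove it for four. Thus time, longitude and latitude can be indexed together, while one more numerical condition makes the guarantee impossible. Table 1 lists the bounds. The filter types are defined in Section 3.

**Table 1: Main results.** The score is fixed and $k=n^{o(1)}$. The limits hold in the value-oracle model for suitable $k$, even with $n^{1-c}$ evaluations per query. Here $c\in(0,1)$ is any constant and $\delta>0$ is a sufficiently small constant.

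| Filter | Evaluations to build | Ratio achieved | Limit on the ratio |
|---|---|---|---|
| Threshold, $D=2,3$ | $n^{1+o(1)}$ | $\frac12-\varepsilon$ | $\frac12+\varepsilon$ |
| Range, $D=2,3$ | $n^{1+o(1)}$ | $2^{-D/2}(\frac12-\varepsilon)$ | $\frac12+\varepsilon$ |
| Threshold or range, $D=4$ | $n^{1+\delta}$ | $\Omega(\delta^{1/2})$ | $\delta^{1/5}$ |
| Scope, $D\ge2$ | $n\log^{O(1)}n$ | $\Omega((\log n)^{-(D-1)/2})$ | $(\log n)^{-(D-1)/2+o(1)}$ |

The paper makes three contributions.

- We give the ThresholdCover index, which attains a constant ratio for three attributes. Its core is a packing lemma that lets all filters share a small family of partial greedy solutions. (Section 4)
- We prove that $\frac12$ is optimal for two and three one-sided attributes, and that no constant survives at four. The proofs restrict only the number of evaluations, so they apply to every index design. (Section 5)
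- We determine the optimal exponent of $\log n$ for scope filters in every fixed dimension. (Sections 4.3 and 5)

## 2 Related Work

**Indexes for Representative Queries.** The $k$-SIR query of [1] lets the user weight topics and has no attribute filter. Diverse results for range queries are studied by Wang, Meliou and Miklau [2] and by Agarwal, Sintos and Steiger [3]. Abrahamsen et al. [4] study range clustering. These indexes exploit objectives built from distances. We know of no earlier constant-ratio index for general submodular scores on two or three attributes with almost-linear preprocessing and subpolynomial query time.

**Submodular Maximization.** The greedy algorithm is $(1-\frac1e)$-approximate [5]. We use the threshold rule of [6, 7] and the sample-and-prune technique of Kumar et al. [6]. Indyk et al. [8] show that composable core-sets cannot give a constant ratio. Mirzasoleiman et al. [9] obtain $\Omega(1/\sqrt{\min\{m,k\}})$ from $m$ arbitrary parts, which gives $\Omega(1/\sqrt{\min\{\log^Dn,k\}})$ on a range tree. Our Lemma 1 is a threshold version of their bound. Core-set lower bounds do not apply to indexes, which may evaluate elements of different parts together.

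Feldman et al. [10] prove a barrier of $\frac12$ for streaming, and Chen and Peng [11] prove one for dynamic algorithms. Theorem 3 adapts their path and tree instances to an algorithm that sees all elements in advance.

**Other Tools.** Lemma 2 is in the spirit of the packing argument of Pyrga and Ray [12]. Boxes of many aspect ratios are a standard source of range-searching lower bounds [13]. Our hard instance combines them with Shamir's secret sharing [14] and Razborov's probabilistic polynomials [15]. We also use the orthogonality argument for statistical queries [16], and the fact that adding a strictly concave function of the set size can restore submodularity [17].

## 3 Problem Formulation

### 3.1 Data Model

Let $E$ be a set of $n$ elements. The score $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\varnothing)=0$. We write $f(A\mid S)=f(A\cup S)-f(S)$ and identify $e$ with $\{e\}$. An evaluation of $f$ takes unit time. The result size $k\le n$ is known at build time. The dimension $D$ and the accuracy $\varepsilon\in(0,\frac12)$ are constants.

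### 3.2 Query Definition

A query $q$ determines a set $E_q$ of matching elements in one of three ways.

- **Threshold filter.** Each element has attributes $\mathbf v(e)\in\mathbb R^D$, the query is a point, and $E_q=\{e:\mathbf v(e)\le q\}$, comparing coordinatewise.
- **Range filter.** The query is an axis-parallel box, and $E_q=\{e:\mathbf v(e)\in q\}$.
- **Scope filter.** Each element carries a closed axis-parallel box, the query is a point, and $e\in E_q$ if the box of $e$ contains $q$.

**Example 1.** A period and a map rectangle form a range filter with $D=3$. Requiring a minimum follower count makes $D=4$. Announcements that are valid for a period and an age bracket give a scope filter with $D=2$.

**Definition 1.** Let $\mathtt{OPT}_q=\max\{f(S):S\subseteq E_q,\ |S|\le k\}$. An index is *$\alpha$-approximate* if, for every instance and every query, with probability at least $\frac23$ it returns a set $S\subseteq E_q$ with $|S|\le k$ and $f(S)\ge\alpha\,\mathtt{OPT}_q$. A *$(W,Q)$-index* makes at most $nW$ evaluations while it is built and at most $Q$ per query. Its space and other computation are unrestricted.

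The indexes we construct always meet their ratio. Only their build time is random.

### 3.3 Properties and Challenges

Threshold filters are special range filters. Also, $q\in[\mathbf l,\mathbf u]$ if and only if $(\mathbf l,-\mathbf u)\le(q,-q)$. Hence scope filters in dimension $D$ are special threshold filters in dimension $2D$.

For $\tau>0$, a *$\tau$-chain over $K$* is a sequence $e_1,\dots,e_j$ with $f(e_i\mid K\cup\{e_1,\dots,e_{i-1}\})\ge\tau$ for all $i$. This marginal value is the *weight* of $e_i$, and the sum of the weights is the *gain* of the chain. By submodularity, a subsequence is a $\tau$-chain over every subset of $K$, and its gain is at least the sum of its original weights.

**Definition 2.** A *$\tau$-witness with slack $\varepsilon$* for $P\subseteq E$ is a $\tau$-chain $Z\subseteq P$ over $\varnothing$ with $|Z|\le k$ such that either

1. $f(Z)\ge k\tau$, or
2. some $K\supseteq Z$ satisfies $f(K)\le f(Z)+\varepsilon k\tau$ and $f(e\mid K)<\tau$ for all $e\in P$.

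One scan of $P$ produces a witness. The difficulty is that three attributes allow about $n^3$ different sets $E_q$, and each greedy choice changes all later marginal values. Definition 2 allows $K$ to contain nonmatching elements of small total value, which will let many filters share one scan.

## 4 Query Processing

### 4.1 From Witnesses to Results

**Lemma 1.** *Let $E_q=P_1\cup\dots\cup P_m$ and $k\tau\le\mathtt{OPT}_q/2$. Given a $\tau$-witness with slack $\varepsilon/m$ for each $P_j$, we can find in $O(mk)$ time a feasible set of score at least $(1-\varepsilon)k\tau/\sqrt m$.*

See Appendix A.1 for the proof.

**Choosing the Threshold.** Let $\tau$ range over the integer powers of $1+\varepsilon$, and index each nonempty set $E^\tau=\{e:\tau\le f(e)\le4k\tau\}$ separately. Every element lies in $O(\log 2k)$ of these sets.

A query first finds $f_{\max}=\max_{e\in E_q}f(e)$ in a standard range tree or segment tree. If no match has positive score, it returns $\varnothing$. Otherwise it runs the procedure of Lemma 1 for each $\tau\in[f_{\max}/(4k),f_{\max}/2]$ and returns the best result.

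Since $f_{\max}\le\mathtt{OPT}_q\le kf_{\max}$, one of these thresholds satisfies
$$\frac{\mathtt{OPT}_q}{2(1+\varepsilon)}<k\tau\le\frac{\mathtt{OPT}_q}{2}.$$
For this threshold, every match outside $E^\tau$ has score below $\tau$. A witness for $P_j\cap E^\tau$ is therefore a witness for $P_j$. Witnesses for $m$ parts thus give the ratio
$$\left(\tfrac12-\varepsilon\right)/\sqrt m.\tag{1}$$

### 4.2 The ThresholdCover Index

Fix $\tau$ and a set $E'\subseteq E$ of $N$ elements with three attributes. We build a tree that reports a witness for $E'\cap E_q$ for every threshold filter $q$. Put
$$L=\left\lceil\sqrt{\frac{\log n}{\log(k\log n)}}\right\rceil,\quad r=\lceil(n+1)^{1/L}\rceil,\quad\rho=\lceil r(2k+5)\ln(n+1)\rceil,\quad\theta=\frac{\varepsilon k\tau}{L}.$$

A node holds a chain $Z$, a set $K\supseteq Z$, and a list $X$ of elements that may still have a large marginal value. It draws a sample $R$ from $X$.

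The sample defines a *rank map*: $\mathrm{rk}(q)_i$ is the number of elements of $R$ whose $i$-th attribute is at most $q_i$. Write $\mathrm{rk}(e)=\mathrm{rk}(\mathbf v(e))$ and $R_g=\{e\in R:\mathrm{rk}(e)\le g\}$. If $e\in E_q$, then $\mathrm{rk}(e)\le\mathrm{rk}(q)$. For $e\in R$ the converse also holds.

Ranks lie in the grid $\Gamma=\{0,\dots,2^{\lambda-1}-1\}^3$, where $2^{\lambda-1}$ is the least power of two exceeding $|R|$. A *dyadic box* is a product of intervals of the form $\{i2^j,\dots,(i+1)2^j-1\}$. The *load* $w(\Delta)$ of a box $\Delta$ is the number of $e\in R$ for which at least two coordinates of $\mathrm{rk}(e)$ lie in the corresponding sides of $\Delta$.

The construction rests on two facts about three dimensions. Let $\mathrm{top}(A)$ denote the coordinatewise maximum of $A$.

**Lemma 2.** *Let $\mathcal A$ be a family of nonempty subsets of $w$ points in $\mathbb R^3$, each subset with its own positive weights. In polynomial time we can select at most $2w$ members such that, for every $A\in\mathcal A$, some selected member has more than a quarter of its weight on points $\le\mathrm{top}(A)$.*

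**Lemma 3.** *Let $\Delta\subseteq\Gamma$ be a dyadic box, and let $U$ be a union of $s$ boxes $[u,\max\Delta]$ with $u\in\Delta$. Then $U$ has at most $s\lambda^3$ maximal dyadic boxes, and every axis-parallel line meets at most $\lambda^3$ of them. Moreover, $\Delta\setminus U$ has at most $2s+1$ maximal points.*

The proofs appear in Appendices A.2 and A.3. Algorithm 1 builds the tree, starting from Node$(\varnothing,\varnothing,E')$.

---

**Algorithm 1: ThresholdCover**

**Node**$(Z,K,X)$

1. If $X=\varnothing$, become a leaf storing $Z$ and return.
2. Form $R$ by $\rho$ independent uniform draws from $X$, and call Cover$(\Gamma,Z,K)$.
3. If some proposed child has a list longer than $|X|/r$, discard all proposals and repeat Line 2.
4. Build the proposed children. For each $g\in\Gamma$, store a pointer to one child whose box contains $g$.

**Cover**$(\Delta,Z,K)$

5. If $f(Z)\ge k\tau$, propose a leaf with box $\Delta$ that stores the shortest prefix of $Z$ with score at least $k\tau$, and return.
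6. For each $g\in\Delta$, scan $R_g$ and greedily build a $\tau$-chain $A_g$ over $K$. Stop as soon as its gain reaches $\theta$, and in that case call $g$ *heavy*.
7. Compute the family $\mathcal C$ of Lemma 4. Let $U=\{g\in\Delta:C\subseteq R_g\text{ for some }C\in\mathcal C\}$.
8. For each maximal dyadic box $\Delta'\subseteq U$, choose $C\in\mathcal C$ with $C\subseteq R_{\min\Delta'}$. Call Cover$(\Delta',ZC,K\cup C)$, where $ZC$ is the concatenation.
9. For each maximal point $g$ of $\Delta\setminus U$, propose a child Node$(Z,K\cup A_g,X')$ with box $[\min\Delta,g]$, where $X'=\{e\in X:\mathrm{rk}(e)\le g,\ f(e\mid K\cup A_g)\ge\tau\}$.

---

A query follows the pointer for $\mathrm{rk}(q)$ at each node and reports the chain at the leaf.

Lines 8 and 9 make different kinds of progress. Line 8 raises the score of the result. Line 9 shortens the list, at the price of adding possibly nonmatching elements of gain below $\theta$ to $K$. The next lemma bounds the branching.

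**Lemma 4.** *In Line 7 we can compute, in time $\rho^{O(1)}$, a family $\mathcal C$ of at most $3+2k^3w(\Delta)$ $\tau$-chains over $K$, each with gain at least $\theta/16$, such that $R_g$ contains one of them for every heavy $g\in\Delta$.*

**Lemma 5.** *For every $q$, the tree reports a $\tau$-witness with slack $\varepsilon$ for $E'\cap E_q$. Its depth is at most $L$, and each sample passes Line 3 with probability at least $1-(n+1)^{-2}$.*

The proofs appear in Appendices A.4 and A.5.

**Complexity Analysis.** Consider a call to Cover in a node of depth $\ell$. Let $\nu=1+w(\Delta)$, and give the call the potential $\nu N/r^\ell$. We have $|X|\le N/r^\ell$ and $|\mathcal C|\le3k^3\nu$.

If $e$ counts toward $w(\Delta')$ in Line 8, then it counts toward $w(\Delta)$, and one of the three axis-parallel lines through $\mathrm{rk}(e)$ meets $\Delta'$. Lemma 3 therefore gives
$$\sum_{\Delta'}\big(1+w(\Delta')\big)\le|\mathcal C|\lambda^3+3\lambda^3w(\Delta)\le6k^3\lambda^3\nu.$$

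Line 9 proposes at most $2|\mathcal C|+1\le7k^3\nu$ nodes. The first call in each has potential at most $(1+\rho)N/r^{\ell+1}=O(k\log n)\,N/r^\ell$. Since $\lambda=O(\log n)$, the immediate successors of a call have total potential at most $\beta=O(k^4\log^3n)$ times its own.

Line 8 raises $f(Z)$ by at least $\theta/16$ and is reached only while $f(Z)<k\tau$. A sequence of successive calls, followed through all nodes, thus has length at most $L+\lceil16L/\varepsilon\rceil$. The total potential is at most $(1+\rho)N\beta^{O(L/\varepsilon)}$.

A call does $\rho^{O(1)}|X|$ work of its own. One attempt at a node, successful or not, therefore costs at most $\rho^{O(1)}\beta^{O(L/\varepsilon)}$ times the potential of the first call of its successful attempt. The expected number of attempts is $O(1)$. The expected build time is
$$N\rho^{O(1)}\beta^{O(L/\varepsilon)}=N\cdot2^{O(\sqrt{\log n\,\log(k\log n)})}.\tag{2}$$
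Reporting a witness takes $O(L\log n+k)$ time.

**Theorem 1.** *There are indexes with query time $k\log^{O(1)}n$ and the following guarantees.*

*(a) For $D\le3$, the ratio is $\frac12-\varepsilon$ for threshold filters and $2^{-D/2}(\frac12-\varepsilon)$ for range filters. The expected build time is $n\cdot2^{O(\sqrt{\log n\log(k\log n)})}$, which is $n^{1+o(1)}$ when $k=n^{o(1)}$.*

*(b) For $D\ge4$, fixed $\delta\in(0,1)$ and $k=n^{o(1)}$, the ratio for range filters is $\Omega_D(\delta^{(D-3)/2})$. The expected build time is $O(n^{1+\delta})$.*

See Appendix A.6 for the proof.

**Query Vectors.** Theorem 1 extends to the topic-weighted scores $\sum_{i\le z}x_if_i(S)$ of [1], with $\mathbf x\ge0$ given at query time. We assume that $z$ is constant, that the $f_i$ are fixed, and that all nonzero singleton scores lie in $[1,\Lambda]$.

Drop the topics that vanish on $E_q$ and scale so that $\max_ix_i=1$. The optimum is then at least $1$, unless the score vanishes on $E_q$. Set the entries below $\varepsilon/(zk\Lambda)$ to zero and round the others down to powers of $1+\varepsilon$. This loses a factor $1-O(\varepsilon)$ and leaves $O(\log^z(2k\Lambda))$ possible vectors. We build one index for each.

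### 4.3 An Index for Scope Filters

For scope filters, a direct combination of segment trees with Lemma 1 gives the following bound. Section 5 shows that its exponent cannot be improved.

**Theorem 2.** *Scope filters have a deterministic index with ratio $\Omega((\log n)^{-(D-1)/2})$, and with ratio $\frac12-\varepsilon$ when $D=1$. It is built with $n\log^{O(1)}n$ evaluations in $nk\log^{O(1)}n$ time, and it answers queries in $k\log^{O(1)}n$ time.*

See Appendix A.7 for the proof.

## 5 Lower Bounds

We hide one valuable element in each of $k$ groups of matches. Recognizing a hidden element requires a key that is tied to the query. At build time there are too many keys to try, and at query time there are too many elements.

### 5.1 Setup

**Definition 3.** A *layout* with parameters $k\ge2$, $B$ and $M$ consists of the following.

- **Cells.** There are disjoint sets of elements, called cells, each having one of $k$ types. Cells of the same type have the same size, which is at least $M$. Each type contains at least $n/(2k)$ elements.
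- **A random query.** A query $q$ is drawn together with keys $T_a\in[B]$, one for each type $a$. The set $E_q$ is the union of one cell $P_a$ of each type. For each $a$, the pair $(P_a,T_a)$ is uniform over all pairs of a type-$a$ cell and a key.
- **Slots.** There is a finite probability space of slots $\omega$. For each type $a$ it has pairwise independent events $G_{a,T}$, $T\in[B]$, each of probability $\pi_a$. In each slot, each cell has one label or none, and its elements inherit that label.

Choose a hidden element $h_a$ uniformly and independently from each $P_a$, and let $H$ be the set of hidden elements. Consider probabilistic coverage functions
$$g(S)=\mathbb E_\omega\sum_{\text{labels }\kappa}\Big(1-\prod_{e\in S:\ e\text{ has label }\kappa\text{ in }\omega}\big(1-p_e(\omega)\big)\Big).$$
The function $g_0$ uses $p_e(\omega)=\pi_a$ for every element of type $a$. The function $g_1$ is the same, except that $p_{h_a}$ is the indicator of $G_{a,T_a}$. Both are monotone and submodular.

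**Lemma 6.** *Suppose that $B\ge320k^{14}W$ and $M\ge10k^7(W+Q+1)$. There is a monotone submodular score $f$, determined by the keys and hidden elements, with $\mathtt{OPT}_q\ge g_1(H)$. The result $S$ of any $(W,Q)$-index satisfies $f(S)\le g_0(S)+2/k$ with probability at least $\frac45$.*

See Appendix A.8 for the proof.

### 5.2 Limits on the Ratio

Fix $c\in(0,1)$ and let $Q=n^{1-c}$. Both theorems hold for all sufficiently large $n$.

**Theorem 3.** *For every $\varepsilon>0$ there are constants $k$ and $\delta>0$ such that no $(n^\delta,Q)$-index is $(\frac12+\varepsilon)$-approximate for scope filters with $D=1$. The same holds for threshold filters with $D\ge2$.*

**Theorem 4.** *Let $D\ge2$. Consider scope filters in dimension $D$, or threshold or range filters in dimension $2D$.*

*(a) For every sufficiently small constant $\delta>0$, there is a constant $k$ for which every $(n^\delta,Q)$-index has ratio at most $\delta^{(D-1)/5}$.*

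*(b) If $W=2^{(\log n)^{o(1)}}$, then for every constant $\gamma>0$ there is a $k\le\log^{D-1}n$ for which every $(W,Q)$-index has ratio at most $(\log n)^{-(D-1)/2+\gamma}$.*

The proofs appear in Appendices A.9 and A.10. Part (a) with $D=2$ rules out a constant ratio, independent of $k$, for four attributes and $n^{1+o(1)}$ evaluations.

**Streams.** The four-attribute bounds also apply to append-only streams with three threshold attributes, where $W$ is the amortized number of evaluations per arrival. Indeed, inserting the elements in order of a fourth attribute and saving every state yields a $(W,Q)$-index.

## 6 Conclusion

With almost-linear preprocessing and $k=n^{o(1)}$, an index can replace filtering followed by submodular summarization, at a constant ratio, for up to three attributes and no more. We also found the optimal ratio for two and three threshold attributes and the optimal exponent for scope filters.

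The exact exponent for four or more range attributes remains open, as does the best constant for two-sided filters. Our indexes assume a fixed score, so they do not cover the time-varying influence term of [1]. Our lower bounds concern oracle access and do not exclude better indexes for particular explicit scores.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

If some witness $Z_j$ has $f(Z_j)\ge k\tau/\sqrt m$, return it. Otherwise every $Z_j$ has fewer than $k/\sqrt m$ elements and has a set $K_j$ as in Definition 2.

Let $Y=\bigcup_jZ_j$ and $K=\bigcup_jK_j$. Every match has marginal value below $\tau$ over $K$, so $f(K)\ge\mathtt{OPT}_q-k\tau\ge k\tau$. Hence
$$f(Y)\ge f(K)-\sum_jf(K_j\mid Z_j)\ge(1-\varepsilon)k\tau.$$

Order $Y$ arbitrarily, and keep the $\min\{k,|Y|\}$ elements with the largest marginal values over their predecessors. Since $|Y|<k\sqrt m$, these values sum to at least $f(Y)/\sqrt m$. By submodularity, the kept set scores at least this sum. ∎

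### A.2 Proof of Lemma 2

Scan $\mathcal A$ in nondecreasing order of the third coordinate of $\mathrm{top}(A)$. Select $A$ unless an already selected member has more than a quarter of its weight on points $\le\mathrm{top}(A)$. This ensures the required property. It remains to count the selected members $A_1,\dots,A_s$.

Project onto the first two coordinates. Let $\Pi_i$ be the lower quadrant whose corner is the projection of $\mathrm{top}(A_i)$. By the scan order and the selection rule,
$$\Pi_j\text{ contains at most a quarter of the weight of }A_i\text{ whenever }j>i.\tag{3}$$
In particular, the corners are distinct.

Let $Y_i=\bigcup_{j>i}\Pi_j$, and let $d_i$ be the number of maximal corners of $Y_i$ that lie in $\Pi_i$. Such a corner is not maximal in any $Y_{i'}$ with $i'<i$. Thus $\sum_id_i\le s$, and at least $s/2$ indices have $d_i\le1$.

Fix such an index. The later quadrants whose corners lie to the right of $\Pi_i$ have nested intersections with $\Pi_i$. So do those whose corners lie above $\Pi_i$. Hence $Y_i\cap\Pi_i$ is covered by at most $d_i+2\le3$ later quadrants.

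By (3), some point of $A_i$ projects outside $Y_i$, and so belongs to no later $A_j$. These points are distinct for different $i$. Therefore $s/2\le w$. ∎

### A.3 Proof of Lemma 3

A suffix of a dyadic interval has at most one maximal dyadic subinterval of each length, and so at most $\lambda$ in total.

Let $\Delta'$ be a maximal dyadic box of $U$. Its minimum lies in one of the boxes $[u,\max\Delta]$. Then $\Delta'\subseteq[u,\max\Delta]\subseteq U$, so $\Delta'$ is a maximal dyadic box of this product of three suffixes. This gives the bound $s\lambda^3$.

Suppose that $\Delta'$ meets a given line in the first direction. Its other sides $I_2,I_3$ can be chosen in at most $\lambda^2$ ways. Its first side is then a maximal dyadic subinterval of the suffix $\{x:\{x\}\times I_2\times I_3\subseteq U\}$. This gives the bound $\lambda^3$. The other directions are symmetric.

Finally, sweep the third coordinate upward. The cross-sections of $\Delta\setminus U$ arise from a rectangle by removing $s$ upper quadrants one at a time. Removing the quadrant with corner $(u_1,u_2)$ can create maximal points only on the lines $x=u_1-1$ and $y=u_2-1$, and at most one on each. At most $2s+1$ planar maximal points therefore ever appear. Each maximal point of $\Delta\setminus U$ projects to one of them, and distinct maximal points have distinct projections. ∎

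### A.4 Proof of Lemma 4

For heavy $g$, split $A_g$ into four subsequences, keeping the weights. Part $0$ consists of the elements counted by $w(\Delta)$. Every other element of $A_g$ has at least two rank coordinates below those of $\min\Delta$. Put it in a part $i\in\{1,2,3\}$ such that both coordinates other than $i$ have this property.

Some part has weight at least $\theta/4$. Fix one such part, and call its number the *class* of $g$.

For each nonempty class $i\in\{1,2,3\}$, take the fixed part that minimizes the largest $i$-th rank coordinate, and put it in $\mathcal C$. It lies in $R_g$ for every $g$ of class $i$.

Apply Lemma 2 to the ranks of the fixed parts of class $0$. For each selected part $A'$, put in $\mathcal C$ all distinct subsequences $A'\cap R_g$, $g\in\Delta$, of weight at least $\theta/16$. Lemma 2 shows that $R_g$ contains one of these for every $g$ of class $0$.

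Each such subsequence is determined by its top. Since $\theta\le k\tau$, we have $|A'|\le k$, so each $A'$ contributes at most $k^3$ subsequences. All members of $\mathcal C$ are $\tau$-chains over $K$ with gain at least $\theta/16$. The running time follows from $|\Gamma|\le(2\rho)^3$. ∎

### A.5 Proof of Lemma 5

Lists at depth $\ell$ have at most $N/r^\ell$ elements, and $r^L>n$. The depth is therefore at most $L$. By induction on the recursion, the boxes proposed during Cover$(\Delta,\cdot,\cdot)$ lie in $\Delta$ and cover it. Thus Line 4 is well defined. By Lemma 4, no point used in Line 9 is heavy.

We claim that the following hold at each node of depth $\ell$ created by a call to Node and visited by $q$.

1. $Z$ is a $\tau$-chain contained in $E'\cap E_q\cap K$.
2. $f(K)-f(Z)\le\ell\theta$.
3. $f(e\mid K)<\tau$ for all $e\in(E'\cap E_q)\setminus X$.

They hold at the root. Follow the calls to Cover that lead to the child chosen for $q$.

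In Line 8 we have $\mathrm{rk}(q)\in\Delta'$, so $C\subseteq E_q$. Since $C$ is a $\tau$-chain over $K\supseteq Z$, the sequence $ZC$ is a $\tau$-chain. Adding $C$ to both sets does not increase $f(K)-f(Z)$, by submodularity.

In Line 9, $f(K)$ grows by less than $\theta$. Every match in $X$ has rank at most $\mathrm{rk}(q)\le g$. It therefore stays in $X'$ or has marginal value below $\tau$. This proves the claim.

A leaf from Line 1 now satisfies the second condition of Definition 2, and it has $|Z|<k$ because $f(Z)<k\tau$. A leaf from Line 5 satisfies the first condition, and its prefix has at most $k$ elements.

It remains to analyze Line 3. In Line 9, the set $K\cup A_g$ consists of $Z$ and at most $L$ chains, each with fewer than $\theta/\tau$ elements. Its size is at most $2k$. Thus $X'$ belongs to a family of at most $(n+1)^{2k+3}$ subsets of $X$ that does not depend on $R$: each is specified by such a set and three attribute thresholds.

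Since $g$ is not heavy, the scan of $R_g$ was completed, so $X'\cap R=\varnothing$. The sample misses a fixed set of more than $|X|/r$ elements with probability at most $e^{-\rho/r}\le(n+1)^{-2k-5}$. A union bound finishes the proof. ∎

### A.6 Proof of Theorem 1

For threshold filters with $D\le3$, pad the attributes to three coordinates. Then combine Lemma 5, the bound (2), and (1) with $m=1$.

For range filters with $D\le3$, build a balanced binary tree on the sorted values of each attribute. An interval of values is either one leaf, or a suffix of one node together with a prefix of its sibling.

For every $D$-tuple of nodes with a nonempty common set of elements, index that set in all $2^D$ orientations of the axes. Each element is indexed $O(\log^Dn)$ times. A range filter becomes a union of at most $2^D$ threshold filters on indexed sets. Using slack $\varepsilon/2^D$ in (1) proves (a).

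For (b), treat the first three attributes as above. On each remaining attribute, use a tree of fan-out $\lceil n^{\delta/(4D)}\rceil$, and take every union of consecutive siblings as a canonical set. An interval is a union of $O(D/\delta)$ canonical sets.

Over all $D-3$ attributes, each element lies in $O(n^{\delta/2})$ products of canonical sets. We index each nonempty product. A query then has $m=O_D(\delta^{-(D-3)})$ parts. The slack $\varepsilon/m$ is constant, so (1) and (2) prove (b). ∎

### A.7 Proof of Theorem 2

Build a multilevel segment tree on the first $D-1$ coordinates. Each element lies in $O(\log^{D-1}n)$ canonical sets. The elements that match $q$ in these coordinates form a union of $m=O(\log^{D-1}n)$ canonical sets, with $m=1$ when $D=1$.

For each canonical set and each $\tau$, build a segment tree on the last coordinate of its elements in $E^\tau$. Process this tree from the root. Each node scans its own elements and greedily extends its parent's $\tau$-chain, stopping at $k$ elements.

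The matches in this tree are exactly the elements stored on the path to the leaf containing $q_D$. That leaf therefore holds a witness with slack zero. Now apply (1). Each element is scanned $O(\log^Dn\log2k)$ times in total. ∎

### A.8 Proof of Lemma 6

**The score.** Let $\zeta=k^{-5}/4$. Define $\psi(0)=0$ and
$$\psi(s+1)-\psi(s)=k^{-2}\big(1+\max\{0,1-s/k^3\}\big).$$
Let $\tilde g(S)=g_0(S)$ if $|S|<k^3$ and $|g_1(S)-g_0(S)|\le\zeta$. Otherwise let $\tilde g(S)=g_1(S)$. Put
$$f(S)=\min\{k,\tilde g(S)+\psi(|S|)\},\qquad f_0(S)=\min\{k,g_0(S)+\psi(|S|)\}.$$

We have $|\tilde g-g_1|\le\zeta$. The increments of $\psi$ exceed $2\zeta$, so $\tilde g+\psi$ is monotone.

Consider the submodular inequality on $S$, $S\cup e$, $S\cup e'$ and $S\cup\{e,e'\}$. If $|S|<k^3$, then $\psi$ contributes slack $k^{-5}=4\zeta$, which absorbs the four perturbations. Otherwise none of the four values is perturbed. Thus $\tilde g+\psi$ is submodular. Truncation at $k$ preserves monotonicity and submodularity.

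Since $g_1(H)\le k$ and $\psi(k)\ge\zeta$, we get $f(H)\ge g_1(H)$. For $|S|\le k$ we have $f_0(S)\le g_0(S)+2/k$. Finally, $\psi(k^3)\ge k$, so
$$f(S)\ne f_0(S)\ \Longrightarrow\ |S|<k^3\ \text{ and }\ |g_1(S)-g_0(S)|>\zeta.\tag{4}$$

**Building.** Fix the coins of the index and run it on $f_0$. The sets it evaluates while building do not depend on the query, the keys or the hidden elements. Fix one such set $S$ with $|S|<k^3$.

An element of type $a$ is hidden with probability at most $2k/n$. Conditioned on this event, $T_a$ is uniform, and any other given element is hidden with probability at most $1/M$. So $S$ contains two hidden elements with probability at most $k^7/(nM)$.

If the only hidden element of $S$ is $e$, of type $a$, then
$$g_1(S)-g_0(S)=\mathbb E_\omega\big[(\mathbf 1_{G_{a,T_a}}-\pi_a)\,w_{S,e}\big].$$
Here $w_{S,e}(\omega)$ is the product of $1-\pi_{\mathrm{type}(e')}$ over the other elements $e'\in S$ that share the label of $e$. It is zero if $e$ has no label. This function takes values in $[0,1]$ and depends only on $S$ and $e$.

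The functions $\mathbf 1_{G_{a,T}}-\pi_a$, $T\in[B]$, are orthogonal and have norm at most $1$. By Bessel's inequality, at most $\zeta^{-2}=16k^{10}$ keys make the expectation exceed $\zeta$ in absolute value. By (4),
$$\Pr[f(S)\ne f_0(S)]\le\frac{k^7}{nM}+k^3\cdot\frac{2k}{n}\cdot\frac{16k^{10}}{B}.$$

**Querying.** Condition on $q$ and continue the run on $f_0$. Its evaluations and its result are now fixed, while each $h_a$ is uniform in $P_a$. We may assume that the result has at most $k$ elements. By (4), each of these at most $Q+1$ sets distinguishes $f$ from $f_0$ with probability at most $k^3/M$.

The probability of any disagreement in either phase is at most
$$\frac{32k^{14}W}{B}+\frac{k^7(W+Q+1)}{M}\le\frac15.$$
If there is none, the runs on $f$ and $f_0$ coincide, and their result satisfies $f(S)=f_0(S)\le g_0(S)+2/k$. ∎

### A.9 Proof of Theorem 3

**The layout.** Let $W=n^\delta$ with $\delta=c/(2k)$, and let $B=\lceil320k^{14}W\rceil$. Place the leaves of a complete $B$-ary tree of depth $k$ on a line. The cells of type $a\in[k]$ are the nodes at depth $a-1$. Each has $\lfloor n/(kB^{a-1})\rfloor$ elements, whose scope is the interval spanned by its leaves. Here and in Appendix A.10, leftover elements have no labels and match none of the queries used.

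The query is a uniform leaf $(T_1,\dots,T_k)$. Cells have size $\Omega(n^{1-c/2})$, so the conditions of Lemma 6 hold for large $n$.

Put
$$u_a=\sqrt{1-\frac{a-1}{k+\sqrt k}}\quad(1\le a\le k+1),\qquad\pi_a=1-\frac{u_{a+1}}{u_a}.$$
Let all events $G_{a,T}$ be independent. There is a single label. The cell $(T_1,\dots,T_{a-1})$ carries it exactly in the slots outside $\bigcup_{i<a}G_{i,T_i}$.

**The gap.** Along the query path, these sets of slots are nested and have probabilities $u_a$. The hidden elements cover $\bigcup_aG_{a,T_a}$, so
$$g_1(H)=1-u_{k+1}\ge1-k^{-1/4}.$$

Let a feasible set $S$ contain $n_a$ elements of type $a$. Put $r_a=\ln(u_a/u_{a+1})$ and $s(u)=\sum_{a:u\le u_a}n_ar_a$. The tangent to $1-e^{-s}$ at $s=-\ln u$ gives
$$g_0(S)=\int_0^1(1-e^{-s(u)})\,du\le\int_0^1\big(1-u+u\ln u+u\,s(u)\big)\,du=\frac14+\sum_an_a\frac{r_au_a^2}{2}.$$

We have $r_a\le1/(2(k+\sqrt k)u_{a+1}^2)$ and $u_a^2/u_{a+1}^2\le1+1/\sqrt k$. Hence $r_au_a^2/2\le1/(4k)$, and so $g_0(S)\le\frac12$.

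By Lemma 6, with probability at least $\frac45$ the ratio obtained is at most $(\frac12+\frac2k)/(1-k^{-1/4})$. This is below $\frac12+\varepsilon$ for large $k$. Section 3.3 transfers the bound to threshold filters. ∎

### A.10 Proof of Theorem 4

Fix integers $d\ge1$ and $L\ge2$. The types are the vectors $a\in\mathbb Z_{\ge0}^D$ with $\sum_ia_i=L$. Thus $k=\binom{L+D-1}{D-1}=\Theta_D(L^{D-1})$. Put
$$\eta=\log_2(1+2^{-d}),\quad J=\lceil\log_2(20k)\rceil,\quad t=\left\lceil\tfrac{1-\eta}{2}\log_2k\right\rceil,\quad b=\lceil\log_2(320k^{14}W)\rceil.$$
Keys are vectors in $\mathbb F_2^b$, and every type has $\pi_a=\pi=2^{-t}$.

We arrange that the matching cells share a few labels in most slots, but have mostly distinct labels in the slots selected by the key.

**Decoding maps.** Let $\mathbb F$ be the smallest field of characteristic two with more than $DL$ elements. Assign distinct nonzero elements of $\mathbb F$ to the *positions* $[D]\times[L]$. A *word* is an element of $\mathbb F^{[D]\times[L]}$. A *codeword* is the evaluation of a polynomial of degree less than $L$ at these positions.

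Type $a$ sees the $L$ positions $I_a=\{(i,s):s\le a_i\}$. Fix a nonzero $\mathbb F_2$-linear map $\chi:\mathbb F\to\mathbb F_2$. For a word $y$, let $p$ be the polynomial of degree less than $L$ that agrees with $y$ on $I_a$, and define $\mathrm{dec}_a(y)=\chi(p(0))$. These maps are $\mathbb F_2$-linear, and the following hold.

1. All maps $\mathrm{dec}_a$ agree on codewords.
2. The restriction of a uniform codeword to $I_a$ is uniform.
3. If $a\ne a'$, then $\mathrm{dec}_a\ne\mathrm{dec}_{a'}$.

For the third property, take a position in $I_a\setminus I_{a'}$. Its Lagrange basis polynomial vanishes only at the other positions of $I_a$, and hence not at $0$. So $\mathrm{dec}_a$ depends on this position, while $\mathrm{dec}_{a'}$ does not.

**Cells.** Let $\mathcal M$ be the set of multilinear monomials of degree at most $d$ in $b$ variables, so $|\mathcal M|\le(b+1)^d$. Let $\Sigma=\mathbb F^{[J]\times\mathcal M}$, ordered arbitrarily.

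Each coordinate of a query is an integer with $L$ digits from $\Sigma$. Position $(i,s)$ is the $s$-th most significant digit of coordinate $i$. A query is thus the same as a family of words $y_{j,\mu}$, for $j\in[J]$ and $\mu\in\mathcal M$.

For each type $a$, there is one cell for each assignment of digits to $I_a$. The queries with these digits span a box, which is the scope of the cell's elements. Every cell has $M=\lfloor n/(k|\Sigma|^L)\rfloor$ elements. Each query matches exactly one cell of each type.

**The random query.** Independently draw a uniform key $T$, uniform codewords $x_{j,\mu}$, and uniform words $\nu_j$. Set
$$y_{j,\mu}=x_{j,\mu}+\mu(T)\,\nu_j,$$
and let $T_a=T$ for all $a$. By the second property, $P_a$ is uniform given $T$, as Definition 3 requires.

**Slots and labels.** A slot consists of a uniform affine map $A:\mathbb F_2^b\to\mathbb F_2^t$ and independent uniform vectors $\xi_{j,s}\in\mathbb F_2^t$, for $j\in[J]$ and $s\in[d]$. Let $G_{a,T}=G_T$ be the event $A(T)=0$. These events are pairwise independent and have probability $\pi$.

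Expand the following function on $\mathbb F_2^b$ as a multilinear polynomial:
$$\varphi_j(X)=\prod_{s=1}^d\big(1+\langle\xi_{j,s},A(X)\rangle\big)=\sum_{\mu\in\mathcal M}\varphi_{j,\mu}\,\mu(X).$$
The label of a type-$a$ cell is the vector in $\mathbb F_2^J$ whose $j$-th bit is $\sum_\mu\varphi_{j,\mu}\,\mathrm{dec}_a(y_{j,\mu})$. It depends only on the slot and the digits of the cell.

By the first property, bit $j$ of the label of $P_a$ equals
$$\varphi_j(T)\,\mathrm{dec}_a(\nu_j)+(\text{a term independent of }a).\tag{5}$$

**The optimum is large.** Let $\sigma_a=(\mathrm{dec}_a(\nu_j))_{j\in[J]}$. By the third property, $\Pr[\sigma_a=\sigma_{a'}]=2^{-J}$ for $a\ne a'$. The expected number of types that share their vector with another type is therefore at most $k/20$. By Markov's inequality, with probability at least $\frac9{10}$ there are at least $k/2$ distinct vectors $\sigma_a$.

In a slot of $G_T$, all $\varphi_j(T)$ equal $1$. By (5), the hidden elements then cover at least $k/2$ labels. Hence
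$$g_1(H)\ge\pi k/2\ge k^{(1+\eta)/2}/4.$$

**The result is small.** Fix $q$, $T$ and a feasible set $S$. The slots of $G_T$ contribute at most $\pi\cdot\pi k\le k^\eta$ to $g_0(S)$.

Given any $A$ with $A(T)\ne0$, the bits $\varphi_j(T)$ are independent, and each equals $1$ with probability $2^{-d}$. By (5), the matching cells have at most $2^{|\{j:\varphi_j(T)=1\}|}$ distinct labels. The expectation of this quantity is
$$(1+2^{-d})^J\le(40k)^\eta\le9k^\eta.$$
Thus $g_0(S)+2/k\le11k^\eta$.

Suppose that Lemma 6 applies. Then its conclusion and the bound on $g_1(H)$ hold together with probability at least $\frac7{10}$. An $\alpha$-approximate index succeeds with probability at least $\frac23$, so all three events occur together with positive probability. Therefore
$$\alpha\le44\,k^{-(1-\eta)/2}.\tag{6}$$

**Parameters.** In both parts, $k\le\log^{O(1)}n$ and $W\le n^{1-c}$. For large $n$, Lemma 6 thus applies whenever $k|\Sigma|^L\le n^{c/2}$. We have
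$$\log(k|\Sigma|^L)=O_{D,d}\big(L\log^2L\,(\log W+\log L)^d\big).\tag{7}$$

For (a), take $d=1$, $W=n^\delta$ and $L=\lfloor\delta^{-0.98}\rfloor$. For large $n$, (7) is $O_D(\delta^{0.02}\log^2(1/\delta))\log n$, which is at most $\frac c2\log n$ for small $\delta$. Since $(1-\eta)/2>0.207$, the bound (6) is $O_D(\delta^{0.202(D-1)})$. This is at most $\delta^{(D-1)/5}$ for small $\delta$.

For (b), take $L=\lfloor(\log n)^{1-\gamma'}\rfloor$ for a constant $\gamma'>0$. For every fixed $d$, (7) is $o(\log n)$. Then (6) gives
$$\alpha=O\big((\log n)^{-(1-\gamma')(1-\eta)(D-1)/2}\big).$$
Taking $\gamma'$ small and $d$ large proves (b). Section 3.3 transfers both bounds to threshold and range filters in dimension $2D$. ∎
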